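# How much can a harmless estimator improve on TSLS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can an estimator be more precise than two-stage least squares (TSLS) with linear controls, yet remain valid whenever TSLS is? We study this question under constant effects and a conditionally exogenous instrument. We assume bounded data, a fixed number of controls, a strong first stage and nondegenerate variances, but no smoothness. We derive the exact local asymptotic minimax variance, allowing the covariate distribution to vary with the sample size. The only information beyond the TSLS moment conditions comes from observations whose covariates match exactly. We construct an estimator that is valid and asymptotically no worse than TSLS with any bounded, separately trained learner, and that attains the bound when the learner is consistent. If some covariate is continuous, just-identified TSLS is itself efficient. This survives pointwise asymptotics: an estimator that is root-n consistent wherever TSLS is can be asymptotically normal with a smaller variance only on a nowhere dense set of distributions.

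Keywords: Two-stage least squares, efficiency bounds, machine learning, many covariate cells

## 1. Introduction

Applied researchers usually defend an instrument as exogenous given covariates, and then control for the covariates linearly. Blandhol, Bonney, Mogstad and Torgovitsky (2022) show that the defense does not justify the specification: a further restriction is needed. Chen, Chen and Lewis (2024) propose one, partial mean-independence. They show that it lets machine learning improve on TSLS without any rate of convergence, and they argue that the improvement is free to a researcher who already trusts TSLS.

Partial mean-independence is sufficient for TSLS to be consistent, but it is not necessary. Double machine learning (Chernozhukov et al., 2018; Yu, 2026) does without it, but needs rate conditions that TSLS does not. Either method can therefore fail where TSLS succeeds. How much precision is available to a researcher who assumes only that the instrument is conditionally exogenous and that TSLS is consistent?

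This paper gives the exact answer for constant effects, bounded data and a fixed number of controls, under rank conditions stated below. The answer is simplest at a homoskedastic distribution with a linear outcome equation, a scalar instrument independent of the covariates, and a first stage that depends only on the instrument. Let $q$ be the expected number of distinct covariate values divided by the sample size, and suppose that $q$ does not vanish. The local minimax variance $V$ then satisfies

$$
\frac1V=\frac{q}{V^{\rm TSLS}}+\frac{1-q}{V^{\rm opt}}, \tag{1}
$$

where $V^{\rm opt}$ is the variance obtained with the optimal nonlinear instrument. Theorem 3.1 gives the bound with heteroskedasticity, nonlinear outcome equations, and instruments that depend on the covariates. It holds even if the joint density is known up to a factor $1\pm\eta$, for any fixed $\eta>0$. Theorem 3.2 attains the bound by adding within-cell instruments to TSLS.

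With a continuous covariate, $q=1$ and nothing can be gained. Theorem 4.1 shows that pointwise asymptotics change this only on a nowhere dense set. Stronger justifications for TSLS do buy precision, but different justifications buy different instruments. Partial mean-independence buys nonlinearity in the instrument. The "rich covariates" condition of Blandhol et al. instead buys nonlinearity in the covariates (Proposition 4.2, for a scalar instrument).

The closest earlier results are those of Ritov and Bickel (1990) and Robins and Ritov (1997), who show that semiparametric bounds can be unattainable without smoothness. We borrow their use of fine random perturbations. Later work gives minimax rates for black-box learners (Balakrishnan, Kennedy and Wasserman, 2023; Gu, Yin, Cai and Fan, 2026) and for many discrete covariates (Zeng, Balakrishnan, Han and Kennedy, 2024). In our problem TSLS already has the parametric rate, so the question concerns the constant.

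Within-cell instruments are familiar from panel data (Hausman and Taylor, 1981; Chamberlain, 1992), and Cattaneo, Jansson and Newey (2018) describe the variance cost of many controls. In panel bounds, however, the fixed effects may depend on the realized instruments. Under random sampling they cannot. Our main technical step shows that slight uncertainty about the design has the same effect, for all cell sizes at once. It adapts a completeness argument from the theory of mixture models (see Lindsay, 1983).

Section 2 sets up the model. Section 3 derives the bound and the estimator. Section 4 treats continuous covariates and stronger justifications. Proofs are in Appendix A.

## 2. The distributions under which TSLS is valid

We observe $n$ independent copies of an outcome $Y$, a scalar treatment $W$, covariates $X$ and instruments $Z$. Their dimensions are fixed, but their law may depend on $n$. Constant effects and conditional exogeneity give

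$$
\mathbb E[Y-W\beta\mid Z,X]=f(X) \tag{2}
$$

for an unrestricted function $f$. Let $D=[W,1,X']'$. Let $H$ be a known finite vector of functions of $(Z,X)$ that includes $[1,X']'$. In the leading case, $H=[Z',1,X']'$ is the vector of TSLS instruments.

**Definition 2.1.** A pair $(P,\theta)$ belongs to $\mathcal V$ if $U=Y-D'\theta$ satisfies

$$
\mathbb E[U\mid Z,X]=u(X)\ \text{ for some function }u,\qquad \mathbb E[HU]=0. \tag{3}
$$

The target is $\beta=\iota'\theta$, where $\iota$ is the first coordinate vector.

Suppose that (2) holds and that $\mathbb E[HD']$ is square and invertible. The second condition in (3) then defines the TSLS estimand, and the first says that its slope satisfies (2). Thus $\mathcal V$ is exactly the part of the causal model on which just-identified TSLS is consistent. With more instruments, it is the part on which the TSLS moment conditions hold. We call an improvement *harmless* if it is valid throughout $\mathcal V$, subject to the regularity conditions below.

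Write

$$
\varepsilon=U-u(X),\qquad \sigma^2=\mathbb E[\varepsilon^2\mid Z,X],\qquad w=1/\sigma^2,\qquad d=\mathbb E[D\mid Z,X],\qquad h=\sigma^2H.
$$

The constant $B$ in the next two assumptions does not depend on $n$.

**Assumption 2.1** (Bounds). *Almost surely, $|Y|,\|D\|,\|H\|\le B$ and $\sigma^2\ge1/B$.*

**Assumption 2.2** (Strong first stage). *The matrices $\mathbb E[HD']$ and $\mathbb E[HH']$ have full column rank, with singular values at least $1/B$.*

Under both assumptions, $\theta=\theta(P)$ is unique and bounded. Define

$$
V^{\rm TSLS}=\iota'\big(\mathbb E[DH']\,\mathbb E[U^2HH']^{-1}\mathbb E[HD']\big)^{-1}\iota .
$$

This is the asymptotic variance of TSLS in the just-identified case. In the overidentified case it is the variance of the optimally weighted version.

We evaluate estimators on the neighborhoods

$$
\mathcal N_\eta(P)=\{(Q,\vartheta)\in\mathcal V:\ Q\ll P,\ |dQ/dP-1|\le\eta\}.
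$$

These are small. In particular, if the instrument has overlap under $P$, it has overlap throughout $\mathcal N_\eta(P)$ for $\eta<1$.

## 3. Efficiency, estimation, and inference

### 3.1. Efficiency

A *cell* is a maximal set of sample observations with the same value of $X$. For a function $a$ of $(Z,X)$, define the weighted cell mean

$$
\bar a_i=\frac{\sum_{j:X_j=X_i}w_ja_j}{\sum_{j:X_j=X_i}w_j}.
$$

An observation without a match has $\bar a_i=a_i$. Let $\Sigma_n=\mathbb E[u(X)^2HH']$ and

$$
\begin{aligned}
J_n&=\frac1n\mathbb E\sum_i w_i(d_i-\bar d_i)(d_i-\bar d_i)',\\
G_n&=\frac1n\mathbb E\sum_i w_i\bar h_i\bar d_i',\qquad
\Omega_n=\frac1n\mathbb E\sum_i w_i\bar h_i\bar h_i'+\Sigma_n .
\end{aligned} \tag{4}
$$

The information and the variance bound are

$$
\mathcal I_n=J_n+G_n'\Omega_n^{-1}G_n,\qquad V_n=\iota'\mathcal I_n^{-1}\iota. \tag{5}
$$

The first term is the information in comparisons within cells. The second is the information in the TSLS moments after their within-cell part has been removed.

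Throughout, $\xi$ is standard normal. The loss $\ell(x)$ is a bounded, continuous, nonnegative and nondecreasing function of $|x|$.

**Theorem 3.1.** *Let $(P_n,\theta_n)\in\mathcal V$ satisfy Assumption 2.1, with $\theta_n$ bounded. Suppose that $(J_n,G_n,\Omega_n)\to(J,G,\Omega)$, where $\Omega$ and $\mathcal I=J+G'\Omega^{-1}G$ are positive definite. Let $V=\iota'\mathcal I^{-1}\iota$ and*

$$
\mathcal R_n(\eta)=\inf_{\hat\beta}\ \sup_{(Q,\vartheta)\in\mathcal N_\eta(P_n)}\mathbb E_Q\,\ell\big(\sqrt n(\hat\beta-\iota'\vartheta)\big),
$$

*where the infimum is over all estimators. Then:*

*(1) For every $\eta>0$, $\ \liminf_n\mathcal R_n(\eta)\ge\mathbb E\,\ell(\sqrt V\xi)$.*

*(2) If Assumption 2.2 also holds, $\ \lim_{\eta\downarrow0}\limsup_n\mathcal R_n(\eta)=\mathbb E\,\ell(\sqrt V\xi)$.*

The matrices in (4) are bounded, so they always converge along subsequences. Assumption 2.2 and $\Omega\succ0$ imply $\mathcal I\succ0$; see (A.9). The condition $\Omega\succ0$ is a real restriction. It fails in the leading case, for example, if there is a fixed number of cells and both $\mathbb E[Z\mid X]$ and $f$ are linear.

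The idea of the lower bound is as follows. Suppose that nature could choose $f$ after seeing the realized instruments. It could then offset the cell mean of any change in $\beta$, subject only to keeping TSLS consistent. Nature cannot see the realized instruments. It can, however, perturb each cell's probability and assignment law, and let $f$ depend on the perturbation. To first order, the statistician sees only the posterior mean of the change in $f$. Such posterior means can approximate any bounded function of the cell's realized instruments, however small the perturbation is (Lemma A.2).

Three special cases show what (5) says. Let $q_n$ be the expected number of cells divided by $n$.

*Rare matches.* By Lemma A.1, the matrices $J_n$, $G_n-\mathbb E[HD']$ and $\Omega_n-\mathbb E[U^2HH']$ are $O(1-q_n)$. Under Assumptions 2.1 and 2.2, $q_n\to1$ therefore gives $V_n-V_n^{\rm TSLS}\to0$.

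*The setting of (1).* Let $Z$ be scalar and independent of $X$, and let $H=[Z,R']'$ with $R=[1,X']'$. Suppose that $u=0$, that $\sigma^2$ is constant, and that $\mathbb E[W\mid Z,X]=\pi(Z)$. After centering $Z$ and $W$,

$$
\begin{aligned}
J_n&=\sigma^{-2}\operatorname{diag}\big((1-q_n)\operatorname{Var}\pi,\ 0\big),\\
G_n&=\operatorname{diag}\big(q_n\operatorname{Cov}(Z,\pi),\ \mathbb E[RR']\big),\\
\Omega_n&=\sigma^2\operatorname{diag}\big(q_n\operatorname{Var}Z,\ \mathbb E[RR']\big).
\end{aligned}
$$

This gives (1), with $V^{\rm opt}=\sigma^2/\operatorname{Var}\pi$. If $X$ is uniform on $n$ points, then $1-q_n\to e^{-1}$. About 37% of the optimal instrument's gain in precision is then harmless.

*No assumption about TSLS.* With $H=[1,X']'$, the second condition in (3) is a normalization, and $\mathcal V$ is the whole model (2). Part (1) gives the lower bound $V=1/(\iota'J\iota)$. This is the variance of the saturated estimator with the optimal within-cell instrument. In the local minimax sense, no method recovers the one observation per cell that saturation loses.

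### 3.2. Estimation and inference

Let $\hat d$ and $\hat w>0$ be approximations to $d$ and $w$. The estimator has four steps.

1. Let $L=\lceil n^{1/5}\rceil$. Cut each cell, in order of index, into groups of size $L$, and merge any remainder into the last group. A cell with fewer than $2L$ members is a single group.

2. Let $\hat A=[\hat d',H'/\hat w]'$. Let $K_i$ be $\hat w_i$ times the deviation of $\hat A_i$ from its $\hat w$-weighted group mean. Put $\Psi_i=[H_i',K_i']'$ and $\hat\Gamma=n^{-1}\sum_i\Psi_iD_i'$.

3. From the TSLS residuals $\hat U_i$, form the group sums $a_g=\sum_{i\in g}H_i\hat U_i$ and $k_g=\sum_{i\in g}K_i\hat U_i$. Set
$$
\hat S=\frac1n\begin{bmatrix}\sum_i\hat U_i^2H_iH_i'&\sum_ga_gk_g'\\ \sum_gk_ga_g'&\sum_gk_gk_g'\end{bmatrix},\qquad \hat\Xi=\Big(\hat S+\frac{I}{\log n}\Big)^{-1}.
$$

4. With $\hat\lambda=\hat\Xi\hat\Gamma(\hat\Gamma'\hat\Xi\hat\Gamma)^{-1}\iota$, report
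$$
\hat\beta=\frac1n\sum_i\hat\lambda'\Psi_iY_i,\qquad \hat v=\hat\lambda'\hat S\hat\lambda .
$$

If an inverse does not exist, report TSLS. The added instruments $K_i$ sum to zero in every group. They therefore eliminate $u(X)$ exactly, whatever $\hat d$ and $\hat w$ are.

**Theorem 3.2.** *Let $(P_n,\theta_n)$ be any sequence in $\mathcal V$ satisfying Assumptions 2.1 and 2.2. Let $\hat d,\hat w$ be any nonrandom sequences of functions with $\hat d$, $\hat w$ and $1/\hat w$ uniformly bounded. There are numbers $v_n$, bounded away from zero and infinity, such that:*

*(1) (Validity) $\sqrt{n/v_n}\,(\hat\beta-\iota'\theta_n)\xrightarrow{d}\mathcal N(0,1)$ and $\hat v-v_n\xrightarrow{p}0$.*

*(2) (No harm) $v_n\le V_n^{\rm TSLS}+o(1)$.*

*(3) (Efficiency) If the eigenvalues of $\Omega_n$ are bounded away from zero, then for a constant $C$,*

$$
v_n\le V_n+C\big(\|\hat d-d\|_{L^2(P_n)}+\|\hat w-w\|_{L^2(P_n)}\big)+o(1).
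$$

Since the sequences are arbitrary, the conclusions are uniform. By conditioning, they also apply to functions learned from an independent sample. Setting aside $o(n)$ observations for learning changes the matrices in (4) by $o(1)$, by Lemma A.1. Validity does not require the learner to converge. Efficiency requires consistency, but no rate.

## 4. Continuous covariates

### 4.1. Pointwise asymptotics

Suppose now that the law of $X$ has no atoms. This holds whenever one covariate is continuous. There are then no matches, and $V_n=V^{\rm TSLS}$.

A minimax bound leaves two possibilities open. A uniformly valid procedure might do better at well-behaved distributions. Or a procedure might do better by being valid only at each fixed distribution. The next theorem addresses both.

Let $\mathcal C$ be the set of laws in $\mathcal V$ with atomless $X$ that satisfy Assumptions 2.1 and 2.2, with $\operatorname{ess\,inf}\sigma^2$ and the singular values strictly above $1/B$. Give $\mathcal C$ the total variation metric. The proof shows that every law in the closure $\overline{\mathcal C}$ is in $\mathcal V$ and satisfies both assumptions. So TSLS is $\sqrt n$-consistent on $\overline{\mathcal C}$.

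**Theorem 4.1.** *(1) Let $P\in\mathcal C$, $\eta>0$, $t\in\mathbb R$ and $\alpha\in(0,1)$. Suppose that tests $\phi_n$ have asymptotic size at most $\alpha$, uniformly over the laws $Q$ in $\mathcal N_\eta(P)$ with $\beta(Q)=\beta(P)+t/\sqrt n$. Then*

$$
\limsup_n\mathbb E_P\phi_n\le\Phi\Big(\Phi^{-1}(\alpha)+|t|\big/\sqrt{V^{\rm TSLS}(P)}\Big).
$$

*(2) Suppose that an estimator satisfies $\sqrt n(\hat\beta_n-\beta(P))=O_P(1)$ at each $P\in\overline{\mathcal C}$. Then the set of $P\in\mathcal C$ at which $\sqrt n(\hat\beta_n-\beta(P))$ has a normal limit with variance below $V^{\rm TSLS}(P)$ is nowhere dense in $\mathcal C$.*

The bound in part (1) is the power of the one-sided TSLS $t$-test, and it holds at every $P\in\mathcal C$, however smooth. Part (2) assumes neither regularity nor uniformity. An estimator that improves on TSLS at a dense family of distributions must lose $\sqrt n$-consistency at some distribution where TSLS has it. Some exceptional set is unavoidable, as Hodges' estimator shows.

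### 4.2. Stronger justifications

Suppose that $Z$ takes finitely many values and that $H$ consists of indicators for all but one of them, together with $[1,X']'$. Then $\mathbb E[HU]=0$ is partial mean-independence, and $V^{\rm TSLS}$ is the bound of Chen, Chen and Lewis (2024). Theorem 4.1 shows that their bound remains the relevant one when conditional exogeneity is also imposed. Their gain over linear TSLS is due entirely to their additional moment conditions.

The other standard justification is *rich covariates*: $\mathbb E[Z\mid X]$ is affine in $X$. Together with (2), it implies (3). Let $Z$ be scalar and $H=[Z,1,X']'$. Let $\mathcal C_R$ consist of the laws in $\mathcal C$ with rich covariates and $\operatorname{ess\,inf}\operatorname{Var}(Z\mid X)>1/B$. Put

$$
\tilde Z=Z-\mathbb E[Z\mid X],\qquad \kappa(X)=\frac{\mathbb E[\tilde ZW\mid X]}{\mathbb E[\tilde Z^2\sigma^2\mid X]},\qquad V^R=\frac1{\mathbb E[\kappa(X)\tilde ZW]}.
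$$

**Proposition 4.2.** *One estimator satisfies $\sqrt n(\hat\beta_n-\beta(P))\xrightarrow{d}\mathcal N(0,V^R(P))$ at every $P\in\overline{\mathcal C_R}$. Moreover, Theorem 4.1 holds with $\mathcal C_R$ and $V^R$ in place of $\mathcal C$ and $V^{\rm TSLS}$, and with $\mathcal N_\eta(P)$ restricted to laws with rich covariates.*

The estimator uses the instrument $\kappa(X)\tilde Z$. It is of a known type (Robins, Mark and Newey, 1992; Okui, Small, Tan and Robins, 2012; Coussens and Spiess, 2021). The content of the proposition is the converse. Under this justification, and in the sense of Theorem 4.1, nonlinear functions of $Z$ add nothing.

## 5. Conclusion

Under constant effects and our regularity conditions, trusting TSLS entitles a researcher to its moment conditions and to comparisons between exact matches. Combining the two is locally minimax. With a continuous covariate there are no matches, and further precision generally requires a further assumption, such as partial mean-independence, rich covariates or smoothness. We have not treated weak instruments, heterogeneous effects, a growing number of linear controls, or a singular $\Omega$.

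## Appendix A. Proofs

Let $A=[d',h']'$. Under Assumption 2.1 with bounded $\theta$, the functions $A$, $w$, $1/w$, $u$ and $\varepsilon$ are uniformly bounded. The *design* is the collection of all observed $(Z_i,X_i)$.

We use two standard consequences of local asymptotic normality. Suppose that, for each $t\in\mathbb R$, under $\mathbb P_{n,0}$,

$$
\log(d\mathbb P_{n,t}/d\mathbb P_{n,0})=t\Upsilon_n-t^2i_0/2+o_p(1),\qquad \Upsilon_n\xrightarrow{d}\mathcal N(0,i_0).
$$

Let $i_1\ge i_0$ be positive.

- **(F1)** For any statistics $T_n$, $\ \sup_F\liminf_n\max_{t\in F}\mathbb E_{n,t}\ell(T_n-t)\ge\mathbb E\ell(\xi/\sqrt{i_1})$, where $F$ ranges over finite sets.
- **(F2)** If $\limsup_n\mathbb E_{n,t}\phi_n\le\alpha$, then $\limsup_n\mathbb E_{n,0}\phi_n\le\Phi(\Phi^{-1}(\alpha)+|t|\sqrt{i_1})$.

The first is the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). The second follows from the Neyman–Pearson lemma. The case $i_0<i_1$ reduces to $i_0=i_1$ by appending an independent Gaussian observation.

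### Two lemmas

**Lemma A.1.** *Consider finitely many points $(A_i,w_i)$ with $w_i>0$ and $\|A_i\|,w_i,1/w_i\le C_0$, partitioned into sets. Let $\bar A_i$ be the weighted mean over the set containing $i$, and let $M=\sum_iw_i\bar A_i\bar A_i'$. Adding or removing one point changes $M$ by at most $C$. Changing the values to $(A_i^\circ,w_i^\circ)$, with the same bounds, changes $M$ by at most $C\sum_i(\|A_i-A_i^\circ\|+|w_i-w_i^\circ|)$. Here $C$ depends only on $C_0$.*

*Proof.* Each set contributes $ss'/y$, where $s=\sum w_iA_i$ and $y=\sum w_i$. This map, set to zero at the origin, has bounded derivatives on the convex cone $\{\|s\|\le C_0y\}$. It is therefore Lipschitz there. □

The sums defining $G_n$ and $\Omega_n$ are blocks of $M$. The lemma also covers $J_n$, because

$$
\sum_i w_i(d_i-\bar d_i)(d_i-\bar d_i)'=\sum_i w_id_id_i'-\sum_i w_i\bar d_i\bar d_i'.
$$

In the next lemma, $|\cdot|$ denotes the sum of the coordinates.

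**Lemma A.2.** *Fix $p\in\mathbb N$, $\Lambda\ge1$, $\rho\in(0,1/2]$, $\delta>0$ and a bounded vector-valued function $F$ on $\{0,1,\dots\}^p$. Let $r$ be uniform on $[1-\rho,1+\rho]^p$. Given $r$, let $N_1,\dots,N_p$ be independent Poisson variables with means $\mu_jr_j$. There is $T<\infty$ such that, for every $\mu\in[0,\Lambda]^p$, some function $\tau$ bounded by $T$ satisfies*

$$
\mathbb E\Big[|N|\ \big\|\mathbb E[\tau(r)\mid N]-F(N)\big\|^2\Big]\le\delta^2|\mu| .
$$

*Proof.* It suffices to treat scalar $F$. For a multi-index $k$, let $\varpi(k)=\prod_j(4\Lambda)^{k_j}/k_j!$. Since $r_j\le2$ and $|k|\le2^{|k|}$,

$$
|k|\Pr(N=k)\le|\mu|\,\varpi(k). \tag{A.1}
$$

The posterior mean of $\tau(r)$ is

$$
(\mathcal T_\mu\tau)(k)=\frac1{c_\mu(k)}\int\tau(r)\,r^ke^{-\mu'r}dr,\qquad c_\mu(k)=\int r^ke^{-\mu'r}dr,
$$

with integrals over the cube. This formula makes sense for every $k$, even if some $\mu_j=0$.

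We claim that $\{\mathcal T_\mu\tau:\tau\text{ bounded}\}$ is dense in $\ell^2(\varpi)$. Let $\psi$ be orthogonal to this set, and consider the power series

$$
\sum_k\frac{\varpi(k)\psi(k)}{c_\mu(k)}\,r^k .
$$

We have $c_\mu(k)\ge2^{-|k|}c_\mu(0)$. By Cauchy–Schwarz, $\sum_k\varpi(k)|\psi(k)|y^{|k|}<\infty$ for every $y>0$. The series is therefore entire. By orthogonality and Fubini's theorem, it vanishes almost everywhere on the cube. Hence all its coefficients vanish, and $\psi=0$.

Each $\mu$ thus has a bounded $\tau$ with $\|\mathcal T_\mu\tau-F\|_{\ell^2(\varpi)}<\delta$. By dominated convergence, the same $\tau$ works in a neighborhood of $\mu$. Finitely many such neighborhoods cover $[0,\Lambda]^p$, which gives a common bound $T$. Now apply (A.1). □

### Proof of Theorem 3.1(1)

Work along a subsequence on which $\mathcal R_n(\eta)$ tends to its lower limit. Pass to further subsequences so that the bounded deterministic matrices below converge. In particular, $\Sigma_n\to\Sigma$. Write $P=P_n$. Fix a small $\delta\in(0,1/2]$ and set

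$$
\Lambda=\delta^{-2},\qquad \rho=\min(\delta^2,\eta/2),\qquad m=n+n^{2/3}.
$$

Constants $C$ do not depend on $n$, $\delta$ or the local parameter $t$. Terms $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ and may depend on $\delta$, $\eta$ and $t$.

**Step 1: a random design.** Partition the covariate space into *blocks*. Each atom of $X$ is one block. The remainder is cut into finitely many blocks of probability at most $n^{-3}$. A block $b$ is *heavy* if $mP(X\in b)>\Lambda$, and *light* otherwise.

Cover the bounded range of $(A,w)$ by $p$ disjoint sets of diameter at most $\delta$, independently of $n$. This assigns each $(z,x)$ a *type* $j\le p$.

For each light block $b$ and type $j$, draw $r_{bj}$ independently and uniformly from $[1-\rho,1+\rho]$. Let $r(z,x)=r_{bj}$ for points of type $j$ in block $b$, and let $r=1$ on heavy blocks. Under $\mathbb P_0$, we draw $r$ and then observe a Poisson process with intensity $m\,r\,dP$. The variable $r$ is not observed.

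For this process, bars denote weighted block means. We claim that

$$
\frac1m\mathbb E_0\sum_iw_i\bar A_i\bar A_i'\ \text{ is within }C\delta+o(1)\text{ of its counterpart in (4).} \tag{A.2}
$$

The process can be coupled with $n$ independent draws from $P$ so that, in expectation, they differ in at most $\rho m+o(n)$ points. The expected number of points that share a nonatomic block is $O(1/n)$. Lemma A.1 now gives (A.2).

**Step 2: imitating the block means.** We define a vector $\tau_b$ for each block.

On a heavy block, let $\tau_b=\mathbb E[wA\mid X\in b]/\mathbb E[w\mid X\in b]$. Given that the block has $N_b\ge1$ points, the mean squared distance between $\bar A$ and $\tau_b$ is at most $C/N_b$. There are at most $\delta^2m$ heavy blocks.

For light blocks, choose a representative $(A^j,w^j)$ of each type. Let

$$
F(k)=\frac{\sum_jk_jw^jA^j}{\sum_jk_jw^j},\qquad F(0)=0.
$$

In a nonempty block with type counts $k$, we have $\|\bar A-F(k)\|\le C\delta$. The posterior of $r_b=(r_{b1},\dots,r_{bp})$ depends on the data only through these counts. Let $\tau_b=\tau_b(r_b)$ be given by Lemma A.2, with $\mu_j=mP(X\in b,\ \text{type }j)$.

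Let $\tau(x)=\tau_b$ for $x\in b$, and split $\tau=[\tau^{d\prime},\tau^{h\prime}]'$ conformably with $A$. This function is bounded uniformly in $n$. Its posterior mean $\hat\tau_i=\mathbb E_0[\tau(X_i)\mid\text{data}]$ depends only on the design. Summing over heavy and light blocks gives

$$
\mathbb E_0\sum_i\|\hat\tau_i-\bar A_i\|^2\le C\delta^2m. \tag{A.3}
$$

**Step 3: paths that stay in $\mathcal V$.** Let $\gamma=w\,\mathbb E[\varepsilon D\mid Z,X]$. For vectors $\Delta,c,e$, define a measure $\nu=\nu(r;\Delta,c,e)$ by

$$
\frac{d\nu}{dP}=r\Big(1+\frac{u\,e'H}{\sqrt n}\Big)\Big(1+\frac{w\varepsilon\,a}{\sqrt n-\Delta'\gamma}\Big),\qquad a=\Delta'(d-\tau^d)+c'\tau^h .
$$

The last factor has conditional mean one given $(Z,X)$. Write $y=a/(\sqrt n-\Delta'\gamma)$. Under $\nu$, the conditional means of $\varepsilon$ and $D$ are $y$ and $d+y\gamma$. Hence, for $\vartheta=\theta_n+\Delta/\sqrt n$,

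$$
\mathbb E_\nu[Y-D'\vartheta\mid Z,X]=u+y-\frac{\Delta'(d+y\gamma)}{\sqrt n}=u+\frac{c'\tau^h-\Delta'\tau^d}{\sqrt n}. \tag{A.4}
$$

This is a function of $X$ alone, so the first condition in (3) holds exactly.

Since $\mathbb E[uH]=0$, the second condition in (3) is equivalent to

$$
v+\Sigma_re+M_rc-G_r\Delta+\frac1{\sqrt n}\int r\,u\,(e'H)(c'\tau^h-\Delta'\tau^d)H\,dP=0, \tag{A.5}
$$

where

$$
v=\sqrt n\int(r-1)uH\,dP,\qquad \Sigma_r=\int ru^2HH'\,dP,\qquad [G_r,\ M_r]=\int rH\tau'\,dP .
$$

The three matrices are sums of independent block terms. Only light blocks contribute random terms, and each such term is $O(P(X\in b))$. The variances are therefore $O(1/n)$. The mean of $\Sigma_r$ is $\Sigma_n$. The mean of $[G_r,M_r]$ is

$$
\frac1m\mathbb E_0\sum_iH_i\tau(X_i)'=\frac1m\mathbb E_0\sum_iH_i\hat\tau_i' .
$$

Also, $\sum_iH_i\bar A_i'=\sum_iw_i\bar h_i\bar A_i'$. By (A.2) and (A.3), it follows that

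$$
\Sigma_r\xrightarrow{p}\Sigma,\qquad G_r\xrightarrow{p}\tilde G,\qquad \Sigma_r+M_r\xrightarrow{p}\tilde\Omega,\qquad \|\tilde G-G\|+\|\tilde\Omega-\Omega\|\le C\delta .
$$

For small $\delta$, the matrix $\tilde\Omega$ is invertible.

Next we absorb $v$. By independence of the $r_{bj}$, and Cauchy–Schwarz within each block and type,

$$
\mathbb E[vv']\preceq n\rho^2\max_{b\text{ light}}P(X\in b)\ \Sigma_n\preceq\delta^2\Sigma_n. \tag{A.6}
$$

Let $e_r=-\Sigma^+v$, where $\Sigma^+$ is the Moore–Penrose inverse. Then (A.6) gives

$$
e_r=O_p(1),\qquad v+\Sigma e_r=o_p(1),\qquad \mathbb E[e_r'\Sigma_ne_r]\le C\delta^2+o(1).
$$

Set $\Delta_0=\mathcal I^{-1}\iota/V$ and $c_0=\tilde\Omega^{-1}\tilde G\Delta_0$. Then $\iota'\Delta_0=1$ and $\Delta_0'\mathcal I\Delta_0=1/V$. For fixed $t$, substitute

$$
(\Delta,c,e)=(t\Delta_0,\ tc_0+\zeta,\ tc_0+\zeta+e_r)
$$

into (A.5). The equation becomes $\tilde\Omega\zeta+\Pi_n(\zeta)=0$, where $\Pi_n$ is a quadratic polynomial with $o_p(1)$ coefficients. With probability tending to one, $\zeta\mapsto-\tilde\Omega^{-1}\Pi_n(\zeta)$ is a contraction of the unit ball. Its fixed point is a measurable function of $r$ and is $o_p(1)$. Call the resulting measure $\nu^*_{r,t}$ and its normalization $Q_{r,t}$.

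The density of $\nu^*_{r,t}$ is $r(1+O_p(n^{-1/2}))$, uniformly over the sample space. Its total mass is $1+O_p(n^{-1/2})$. Since $\rho\le\eta/2$, with prior probability tending to one,

$$
(Q_{r,t},\ \theta_n+t\Delta_0/\sqrt n)\in\mathcal N_\eta(P). \tag{A.7}
$$

The corrections $\zeta$ and $e_r$ make the blocks dependent. We therefore compare $\nu^*_{r,t}$ with the uncorrected measure

$$
\nu_{r,t}=\nu(r;\,t\Delta_0,\,tc_0,\,tc_0).
$$

When the construction or (A.7) fails, set $\nu^*_{r,t}=\nu_{r,t}$. Let $\mathbb P_t^*$ and $\mathbb P_t$ be the laws of Poisson processes with intensities $m\nu^*_{r,t}$ and $m\nu_{r,t}$, averaged over $r$.

The two densities differ by $n^{-1/2}(r\,u\,e_r'H+o_p(1))$, uniformly. For Poisson processes with intensities $\lambda$ and $\lambda'$, the squared total variation distance is at most $\int(\sqrt{d\lambda}-\sqrt{d\lambda'})^2$. Given $r$, this is at most $Ce_r'\Sigma_ne_r+o_p(1)$. Averaging the distance over $r$ gives

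$$
\limsup_n\operatorname{TV}(\mathbb P_t^*,\mathbb P_t)\le C\delta\qquad\text{for every }t. \tag{A.8}
$$

**Step 4: the information in $\{\mathbb P_t\}$.** Attach independent random labels to the points of each heavy block, so that it splits into independent processes of total intensity at most $\Lambda$. Call these processes and the light blocks *pieces*, and index them by $b$. Under each $\mathbb P_t$ the pieces are independent. Given $r$, their intensities $\lambda_b$ at $t=0$ each have mass at most $2\Lambda$, and the masses sum to at most $2m$.

Write $d\nu_{r,t}/d\nu_{r,0}=1+\varphi$. Uniformly,

$$
\varphi=\frac{ts}{\sqrt n}+O(n^{-1}),\qquad s=w\varepsilon\big(\Delta_0'(d-\tau^d)+c_0'\tau^h\big)+u\,c_0'H .
$$

Given $r$, the likelihood ratio of a piece is $\mathcal L_b=e^{-\int\varphi\,d\lambda_b}\prod_{i\in b}(1+\varphi_i)$. Put

$$
\chi_b=\sum_{i\in b}\varphi_i-\int\varphi\,d\lambda_b,\qquad \omega_b=\int\varphi^2d\lambda_b .
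$$

Given $r$, the Poisson moment formulas give $\mathbb E\mathcal L_b=1$, $\mathbb E\mathcal L_b^2=e^{\omega_b}$ and $\mathbb E[\mathcal L_b\chi_b]=\mathbb E\chi_b^2=\omega_b$. Hence, for large $n$,

$$
\mathbb E\big[(\mathcal L_b-1-\chi_b)^2\mid r\big]=e^{\omega_b}-1-\omega_b\le\omega_b^2,\qquad \sum_b\omega_b^2=O(1/n).
$$

The observable likelihood ratio of the piece is $\mathbb E_0[\mathcal L_b\mid\text{data}]$. It therefore equals $1+tn^{-1/2}s_b+R_b$, where

$$
s_b=\mathbb E_0\Big[\sum_{i\in b}s_i-\int s\,d\lambda_b\ \Big|\ \text{data}\Big].
$$

The pairs $(s_b,R_b)$ are independent and centered. By conditional Jensen and the Poisson moment formulas,

$$
\sum_b\mathbb E_0R_b^2=O(1/n),\qquad \sum_b\mathbb E_0s_b^4=O(n).
$$

Let $x_b=tn^{-1/2}s_b+R_b$, and let $i_0=\lim n^{-1}\sum_b\mathbb E_0s_b^2$ along a subsequence. The moment bounds give

$$
\max_b|x_b|=o_p(1),\qquad \sum_bx_b=\frac t{\sqrt n}\sum_bs_b+o_p(1),\qquad \sum_bx_b^2\xrightarrow{p}t^2i_0 .
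$$

Expanding $\sum_b\log(1+x_b)$ and applying Lyapunov's theorem yields local asymptotic normality with information $i_0$.

To bound $i_0$, write

$$
s_b=\sum_{i\in b}w_i\varepsilon_i\hat a_i+s_b^\circ,\qquad \hat a_i=\Delta_0'(d_i-\hat\tau_i^d)+c_0'\hat\tau_i^h .
$$

Here $s_b^\circ$ is the posterior mean of the compensated sum of $u\,c_0'H$. It depends only on the design, so it is uncorrelated with the first term. Conditional Jensen gives $\sum_b\mathbb E_0(s_b^\circ)^2\le m\,c_0'\Sigma_nc_0$.

The first terms have total variance $\mathbb E_0\sum_iw_i\hat a_i^2$. By (A.3), this is at most

$$
\mathbb E_0\sum_iw_i\big(\Delta_0'(d_i-\bar d_i)+c_0'\bar h_i\big)^2+C\delta m .
$$

The cross term vanishes in every block. Using (A.2) and $\|c_0-\Omega^{-1}G\Delta_0\|\le C\delta$, we obtain

$$
i_0\le\Delta_0'J\Delta_0+c_0'\Omega c_0+C\delta\le\frac1V+C\delta .
$$

**Step 5: conclusion.** Under $\mathbb P_t^*$, the process has at least $n$ points with probability tending to one, because $m=n+n^{2/3}$. Select $n$ of them at random and in random order. Given $r$, they are independent draws from $Q_{r,t}$.

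Apply any estimator to these points, and set $T_n=\sqrt n(\hat\beta-\iota'\theta_n)$. By (A.7) and (A.8), $\mathbb E_t\ell(T_n-t)$ exceeds the estimator's worst risk on $\mathcal N_\eta(P)$ by at most $C\delta\|\ell\|_\infty+o(1)$. Then (F1) gives

$$
\liminf_n\mathcal R_n(\eta)\ge\mathbb E\,\ell\Big(\xi\big/\sqrt{1/V+C\delta}\Big)-C\delta\|\ell\|_\infty .
$$

Let $\delta\downarrow0$. □

### Proof of Theorem 3.2

The instruments $\Psi_i$ are bounded functions of the design. Since $K_i$ sums to zero in each group,

$$
\sum_i\Psi_iU_i=\sum_i\Psi_i\varepsilon_i+\begin{bmatrix}\sum_iH_iu(X_i)\\0\end{bmatrix}.
$$

This vector has mean zero and variance $nS_n$, where

$$
S_n=\frac1n\mathbb E\sum_i\sigma_i^2\Psi_i\Psi_i'+\operatorname{diag}(\Sigma_n,0).
$$

Let $\Gamma_n=\mathbb E\hat\Gamma=n^{-1}\mathbb E\sum_i\Psi_id_i'$. Its upper block is $\mathbb E[HD']$.

**Concentration.** Consider a statistic $n^{-1}\sum_g\psi(\text{observations in }g)$ with $|\psi|\le CL^2$. Given $X_1,\dots,X_n$, its terms are independent, so its conditional variance is $O(L^4/n)$. The conditional mean of a term depends only on the group's size and covariate value. Changing one $X_i$ changes a bounded number of these size–value pairs. By the Efron–Stein inequality, the conditional mean of the statistic also has variance $O(L^4/n)$. The statistic is therefore within $O_p(n^{-1/10})$ of its mean.

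This applies to $\hat\Gamma$, to $n^{-1}\sum_i\sigma_i^2\Psi_i\Psi_i'$, and to $\hat S$ computed with the true residuals. The last has mean $S_n$, because then $k_g=\sum_{i\in g}K_i\varepsilon_i$. Using TSLS residuals changes it by $O_p(L/\sqrt n)$. Thus $\hat\Gamma-\Gamma_n$ and $\hat S-S_n$ are $O_p(n^{-1/10})$.

**Parts (1) and (2).** Let $\lambda_n$ minimize $\lambda'S_n\lambda+\|\lambda\|^2/\log n$ subject to $\Gamma_n'\lambda=\iota$. Put $v_n=\lambda_n'S_n\lambda_n$.

Optimally weighted TSLS corresponds to a bounded feasible $\lambda$ that puts no weight on $K$. This proves part (2), and shows that $\|\lambda_n\|=O(\sqrt{\log n})$. Cauchy–Schwarz and $\sigma^2\ge1/B$ give $1=\lambda_n'\Gamma_n\iota\le C\sqrt{v_n}$, so $v_n$ is bounded away from zero.

The vector $\lambda_n$ is given by the formula for $\hat\lambda$ with $(\Gamma_n,S_n)$ in place of $(\hat\Gamma,\hat S)$. By Assumption 2.2, the inverses in that formula have norm $O(\log n)$. Hence $\hat\lambda-\lambda_n=O_p(n^{-1/11})$ and $\hat v-v_n=o_p(1)$. Since $\hat\Gamma'\hat\lambda=\iota$,

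$$
\sqrt n(\hat\beta-\iota'\theta_n)=\frac1{\sqrt n}\sum_i\lambda_n'\Psi_i\varepsilon_i+\frac1{\sqrt n}\sum_i\lambda_{n,H}'H_iu(X_i)+o_p(1),
$$

where $\lambda_{n,H}$ is the upper block of $\lambda_n$.

All normalized summands are $O(\sqrt{\log n/n})$. Given the design, the first sum has independent centered terms, and its variance is deterministic up to $o_p(1)$. The second sum has independent centered terms and is a function of the design. Conditioning on the design in the characteristic function, and applying Lindeberg's theorem to each sum, proves part (1).

**Part (3).** For any vectors $c$ and $\Delta$, split $c'\mathbb E[HD']\Delta=\mathbb E[w(c'h)(d'\Delta)]$ into its within-cell and between-cell parts. By Cauchy–Schwarz, the first is at most $C\|c\|(\Delta'J_n\Delta)^{1/2}$. The second equals $c'G_n\Delta$. Since $\Omega_n$ is bounded, it follows that

$$
\|\mathbb E[HD']\Delta\|^2\le C\,\Delta'\mathcal I_n\Delta . \tag{A.9}
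$$

So $\mathcal I_n^{-1}$ is bounded.

Let $\Psi_i^*$ be constructed from the true $(d,w)$, with whole cells in place of groups. Put $\Delta=\mathcal I_n^{-1}\iota$, $c=\Omega_n^{-1}G_n\Delta$ and $\lambda^*=[c',\Delta',-c']'$. Then $\lambda^*$ is bounded, and

$$
\lambda^{*\prime}\Psi_i^*=w_i\big(\Delta'(d_i-\bar d_i)+c'\bar h_i\big).
$$

The corresponding moment has Jacobian $J_n\Delta+G_n'c=\iota$ and variance $\Delta'J_n\Delta+c'\Omega_nc=V_n$.

Let $\epsilon_n=\|\hat d-d\|_{L^2}+\|\hat w-w\|_{L^2}+L^{-1/2}$. In a cell that is split, the group mean and the cell mean each use at least $L$ conditionally independent observations. With the true $(d,w)$, each is within $C/L$ in mean square of the population weighted mean. Weighted means are also Lipschitz in the average change of their inputs. Therefore

$$
\frac1n\mathbb E\sum_i\|\Psi_i-\Psi_i^*\|^2\le C\epsilon_n^2 .
$$

It follows that $\|\Gamma_n'\lambda^*-\iota\|\le C\epsilon_n$ and $\lambda^{*\prime}S_n\lambda^*\le V_n+C\epsilon_n$. By Assumption 2.2, a change of at most $C\epsilon_n$ in the upper block makes $\lambda^*$ feasible. Comparing it with $\lambda_n$ proves part (3). □

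### Proof of Theorem 3.1(2)

Use the estimator of Section 3.2, with $\hat d$ and $\hat w$ equal to the functions $d$ and $w$ of $P_n$. Let $Q_n$ be any sequence in $\mathcal N_\eta(P_n)$, with $\eta$ small.

By Assumption 2.2, $\|\theta(Q_n)-\theta_n\|\le C\eta$. The functions $d$, $w$, $h$ and $u$ of $Q_n$ are then uniformly within $C\eta$ of those of $P_n$. Both assumptions hold for $Q_n$ with constant $2B$.

Samples from $Q_n$ and $P_n$ can be coupled to differ in at most $\eta n$ points in expectation. By Lemma A.1, their matrices (4) differ by at most $C\eta$. Theorem 3.2 then gives asymptotic normality under $Q_n$, with $v_n\le V+C\eta+o(1)$. Since $Q_n$ was arbitrary,

$$
\limsup_n\mathcal R_n(\eta)\le\mathbb E\,\ell\big(\sqrt{V+C\eta}\ \xi\big).
$$

Let $\eta\downarrow0$ and combine with part (1). □

### Proof of Theorem 4.1

**Part (1).** Apply the construction for Theorem 3.1(1) to $P_n=P$, along a subsequence that attains the upper limit of the power. Here $V=V^{\rm TSLS}$, and every block has probability at most $n^{-3}$. The first inequality in (A.6) gives $v=o_p(1)$. Hence (A.8) improves to $\operatorname{TV}(\mathbb P_t^*,\mathbb P_t)\to0$.

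Next compare $\mathbb P_0$ with the Poisson process of intensity $mP$, one block at a time. Let $\mu=mP(X\in b)$. Since $\mathbb E\,r=1$, the two laws differ by $O(\mu^2)$ on configurations with at most one point. Each gives probability $O(\mu^2)$ to the other configurations. Summing over blocks, their total variation distance is $O(m^2n^{-3})\to0$.

Apply $\phi_n$ to $n$ randomly selected points. By (A.7), $\limsup\mathbb E_t\phi_n\le\alpha$. Also, $\mathbb E_0\phi_n=\mathbb E_P\phi_n+o(1)$. Now use (F2) with $i_1=1/V+C\delta$, and let $\delta\downarrow0$.

**Part (2).** We use a category argument, in the tradition of Le Cam and Schwartz (1960).

We first describe the closure. Let $T$ be a bounded variable and $\mathcal F$ a $\sigma$-field. For versions of the conditional means bounded by $\|T\|_\infty$,

$$
\int\big|\mathbb E_{Q'}[T\mid\mathcal F]-\mathbb E_Q[T\mid\mathcal F]\big|\,dQ\le4\|T\|_\infty\operatorname{TV}(Q,Q').
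$$

Indeed, if $s$ is the sign of the difference, the left side equals $\int s\,(\mathbb E_{Q'}[T\mid\mathcal F]-T)\,d(Q-Q')$.

So conditional moments converge in $L^1$ along total variation limits. Also, $\theta(Q)=\mathbb E_Q[HD']^+\mathbb E_Q[HY]$ is continuous. Hence (3) and both assumptions hold on $\overline{\mathcal C}$, which is a complete metric space.

For $k\in\mathbb N$, let

$$
F_k=\Big\{Q\in\overline{\mathcal C}:\ Q^n\big(\sqrt n\,|\hat\beta_n-\beta(Q)|>k\big)\le\tfrac12\ \text{ for all }n\ge k\Big\}.
$$

For each $n$, the probability in this definition is lower semicontinuous in $Q$, by continuity of $\beta$ and Fatou's lemma. So $F_k$ is closed. By hypothesis, the sets $F_k$ cover $\overline{\mathcal C}$. By Baire's theorem, the union $\mathcal O$ of their interiors is open and dense in $\overline{\mathcal C}$. Thus $\mathcal O\cap\mathcal C$ is open and dense in $\mathcal C$.

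Let $P\in\mathcal C$ lie in the interior of $F_k$. The lower bounds defining $\mathcal C$ are strict, and laws in $\mathcal N_\eta(P)$ are absolutely continuous with respect to $P$. For small $\eta$, all these laws therefore lie in $\mathcal C\cap F_k$. For $t>0$, the test

$$
\phi_n=\mathbb 1\{\sqrt n(\hat\beta_n-\beta(P))<t-k\}
$$

then satisfies the hypothesis of part (1) with $\alpha=1/2$.

Suppose that $\sqrt n(\hat\beta_n-\beta(P))\xrightarrow{d}\mathcal N(\mu,v)$ under $P$. The limiting power is below one for every $t$, so $v>0$. Part (1) gives

$$
\frac{t-k-\mu}{\sqrt v}\le\frac{t}{\sqrt{V^{\rm TSLS}(P)}}\qquad\text{for every }t>0 .
$$

Letting $t\to\infty$ yields $v\ge V^{\rm TSLS}(P)$. The set on which the estimator improves is therefore disjoint from $\mathcal O\cap\mathcal C$. □

### Proof of Proposition 4.2

By the closure argument above, laws in $\overline{\mathcal C_R}$ have rich covariates and $\operatorname{Var}(Z\mid X)\ge1/B$. Hence $\kappa$ is bounded. Assumption 2.2 gives $\mathbb E[\tilde ZW]\ne0$, so

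$$
\mathbb E[\kappa\tilde ZW]=\mathbb E[\kappa^2\tilde Z^2\sigma^2]=1/V^R>0 .
$$

**Attainment.** Set aside $\lceil\sqrt n\rceil$ observations. The function $f$, and the numerator and denominator of $\kappa$, are polynomials in $\beta$ and in conditional means of bounded observables given $X$. The denominator is at least $B^{-2}$. Nearest-neighbor regression is $L^2$-consistent under every law with a bounded response (Stone, 1977). Together with TSLS and truncation, it gives bounded $\hat\kappa$ and $\hat f$ that converge to $\kappa$ and $f$ in $L^2(P)$, in probability.

On the remaining sample, let $\check Z_i$ be the least-squares residual of $Z_i$ on $R_i=[1,X_i']'$. Define

$$
\hat\beta_n=\frac{\sum_i\hat\kappa(X_i)\check Z_i\,(Y_i-\hat f(X_i))}{\sum_i\hat\kappa(X_i)\check Z_iW_i}.
$$

Given the training data, $\hat\kappa\tilde Z(\varepsilon+f-\hat f)$ has mean zero, and it converges in $L^2$ to $\kappa\tilde Z\varepsilon$. Replacing $\tilde Z$ by $\check Z$ changes its $\sqrt n$-normalized sum by at most

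$$
O_p(1)\ \Big\|\frac1n\sum_i\hat\kappa_iR_i(\varepsilon_i+f_i-\hat f_i)\Big\|=o_p(1).
$$

The denominator divided by $n$ tends to $1/V^R$. The normal limit follows.

**Converse.** Fix $P\in\mathcal C_R$. Let $\pi=\mathbb E[W\mid Z,X]$ and $\gamma=w\,\mathbb E[\varepsilon W\mid Z,X]$. Define

$$
\tau_0=\mathbb E[\pi-\sigma^2\kappa\tilde Z\mid X],\qquad \psi=\pi-\sigma^2\kappa\tilde Z-\tau_0 .
$$

Then $\psi$ is bounded. By the definitions of $\tau_0$ and $\kappa$, we have $\mathbb E[\psi\mid X]=\mathbb E[\psi Z\mid X]=0$.

Cut the covariate space into finitely many blocks of probability at most $n^{-3}$. Let $s(x)$ be an independent uniform random sign on each block. For a small fixed $\rho>0$, put

$$
\frac{dQ_s}{dP}=(1+\rho s\psi)\Big(1+t\,w\varepsilon\,\frac{\pi-\tau_0-s/\rho}{\sqrt n-t\gamma}\Big).
$$

For large $n$ this is a probability density. It preserves the law of $X$ and the function $\mathbb E[Z\mid X]$. The calculation in (A.4) shows that (2) holds under $Q_s$ with slope $\beta(P)+t/\sqrt n$. Thus $Q_s$ has rich covariates, and it lies in $\mathcal N_\eta(P)$ for small $\rho$ and large $n$.

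The average of $Q_s$ over the signs is the law $\bar Q$ with density

$$
\frac{d\bar Q}{dP}=1+\frac{t\,\kappa\tilde Z\varepsilon}{\sqrt n-t\gamma}.
$$

The average of $Q_s^n$ coincides with $\bar Q^n$ on the event that no two observations share a block. That event has probability at least $1-1/n$ under both laws. The family $\bar Q^n$, indexed by $t$, is locally asymptotically normal at $P^n$ with information $1/V^R$. So (F2) gives the analogue of Theorem 4.1(1).

The category argument for Theorem 4.1(2) now applies on $\overline{\mathcal C_R}$, with neighborhoods restricted to laws with rich covariates. □
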